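# Multi-step ahead prediction intervals for non-parametric autoregressions at levels below 1/T: calibration, optimality and critical exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the miscoverage level $\alpha$ of a $k$-step ahead prediction interval can be when a non-parametric autoregression is learned from $T$ observations and the actual miscoverage must be $\alpha(1+o(1))$. Intervals read off from past $k$-step errors stop at $\alpha\approx 1/T$. We show that the forward bootstrap can go much further without fitting a tail model. For every model in a general class, the sample size it needs is optimal up to an arbitrarily small power of $T$. For Gaussian and Weibull-type innovations we find the exact critical exponent $\gamma_k$. The bootstrap is calibrated at $\alpha=T^{-\gamma}$ if $\gamma<\gamma_k$. If $\gamma>\gamma_k$, every method misses its nominal level by an unbounded factor on a generic set of nearby models. With ARCH-type volatility, $\gamma_k=k$. With constant volatility, $\gamma_k$ reflects a competition between unseen innovations and unvisited states, and it need not be monotone in $k$.

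## 1 Introduction

Non-linear autoregressions are often used to assess rare outcomes several periods ahead. The probability of interest may be smaller than the reciprocal of the record length, as when a 99.9% ten-day bound is computed from 250 daily returns. We study this situation for the model

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\epsilon_t ,\tag{1}$$

where the $\epsilon_t$ are i.i.d. with mean 0, variance 1 and density $f$. The three functions $m,\sigma,f$ are unknown. We observe $X_0,\dots,X_T$ and want a prediction interval (PI) for $X_{T+k}$.

There are two main approaches. The *direct* one relates $X_{t+k}$ to $X_t$ and uses the past $k$-step errors; Chen et al. (2004) discuss the information that it discards. The other resamples one-step residuals and passes them through the fitted recursion. Thombs and Schucany (1990) did this for linear autoregressions. For GARCH models it is the filtered historical simulation of Barone-Adesi et al. (1999); see also Pascual et al. (2006). Pan and Politis (2016) developed the *forward bootstrap* for one-step prediction in (1), and Politis and Wu (2023) established its validity for $k\ge2$. More recently, Wu (2026) treated neural network estimators, and He and Yang (2026) obtained sharp calibration rates for multi-step conformal methods.

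These guarantees concern a fixed $\alpha$ or the absolute coverage error. They do not tell us whether a bound with nominal level $\alpha\ll1/T$ is exceeded with probability close to $\alpha$. For an empirical quantile of direct errors the answer is no, because that quantile stops changing once $\alpha<1/T$. Split conformal intervals become infinite there.

**Remark.** The forward bootstrap has about $T^k$ possible paths. An unprecedented value of $X_{T+k}$ may arise from $k$ innovations that each have many precedents. Two things can prevent the bootstrap from reproducing it: the path may need an innovation that was never observed, or it may cross a region in which $m$ and $\sigma$ cannot be estimated. Politis and Wu (2023, Remark 4.1) encountered such sparse regions in their simulations. We show that these are the only obstacles.

We prove three results.

1. **Optimality.** Suppose that some method is calibrated with $T^\theta$ observations, $\theta<1$, and withstands mild, undetectable changes of the model. Then the forward bootstrap is calibrated with $T$ observations. No particular tail shape is assumed.
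2. **Homoscedastic errors.** For Weibull-type innovations and $m(x)/x\to\rho$, we find the critical exponent at fixed and growing horizons. For Gaussian innovations and long horizons it is $1/\max(\rho^2,1-\rho^2)$.
3. **Heteroscedastic errors.** For the same innovations and $\sigma(x)$ growing like $|x|^\delta$, the critical exponent is $1+\delta+\dots+\delta^{k-1}$. ARCH-type models thus need about $\alpha^{-1/k}$ observations instead of $\alpha^{-1}$.

That filtered historical simulation can generate losses beyond the historical record is well known (Christoffersen, 2012). Our question is whether it gives them the right probabilities. The closest theory known to us is by Huang et al. (2024). They show that truncating the summands of a long i.i.d. sum affects rare-event probabilities very differently under light and heavy tails, and they derive heuristic sample size requirements. There the map from inputs to output is known. Here it must be learned from one trajectory, which creates the second obstacle. The way in which an extreme value is shared among the terms of a moving average or a product goes back to Rootzén (1986) and Frisch and Sornette (1997). Our lower bounds combine Le Cam's two-point method with Baire's theorem.

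Section 2 gives the algorithm, Section 3 the theorems, and Section 4 some examples. Section 5 concludes. The proofs are in Appendices A and B.

## 2 Forward bootstrap prediction at extreme levels

### 2.1 Calibration

Write $G_x(y)=\mathbb P(X_{T+k}>y\mid X_T=x)$. Under our assumptions $G_x$ is continuous and strictly decreasing, and we denote its inverse by $y_x(\cdot)$.

A *procedure*, possibly randomized, computes from the data an upper bound $U(x,a)$ for each forecast origin $x$ and nominal level $a$. Given the whole sample, $U(X_T,a)$ is exceeded with probability $G_{X_T}(U(X_T,a))$. Throughout, $\alpha=\alpha_T\to0$ and $\alpha\ge T^{-\Gamma}$ for some fixed $\Gamma$.

**Definition 2.1.** A procedure is *calibrated at $\alpha$* on a compact set $D$ if, for every fixed $s>0$,

$$\sup_{x\in D}\left|\frac{G_x(U(x,s\alpha))}{s\alpha}-1\right|\overset{p}{\to}0 .$$

Lower bounds are obtained from the series $-X_t$. Two calibrated bounds at level $\alpha/2$ form a PI with miscoverage $\alpha(1+o_p(1))$, so we only discuss upper bounds.

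### 2.2 Bootstrap algorithm

For a function $g$ on a non-empty compact set $S\subset\mathbb R$, let $g_S$ be its continuous extension that is linear on each bounded gap of $S$ and constant on the two unbounded ones. We use a kernel $K$, a bandwidth $h$ and a minimal local sample size $n$.

**Algorithm 1** (Bootstrap prediction bound for $X_{T+k}$).

*Step 1.* Put $K_t(x)=K((x-X_{t-1})/h)$, $W(x)=\sum_{t=1}^TK_t(x)$ and $\widehat S=\{x:W(x)\ge n\}$. For $x\in\widehat S$, compute

$$\widehat m(x)=\frac{\sum_tK_t(x)X_t}{W(x)},\qquad \widehat\sigma^2(x)=\frac{\sum_tK_t(x)(X_t-\widehat m(x))^2}{W(x)} .$$

*Step 2.* Extend $\widehat m$ and $\widehat\sigma$ from $\widehat S$ to $\mathbb R$ as above.

*Step 3.* Retain the residuals $\hat\epsilon_t=(X_t-\widehat m(X_{t-1}))/\widehat\sigma(X_{t-1})$ with $X_{t-1}\in\widehat S$.

*Step 4.* Draw $\hat\epsilon^*_1,\dots,\hat\epsilon^*_k$ with replacement from the retained residuals. Set $X_0^*=x$ and $X_j^*=\widehat m(X^*_{j-1})+\widehat\sigma(X^*_{j-1})\hat\epsilon_j^*$.

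*Step 5.* With $G^*_x(y)=\mathbb P^*(X_k^*>y)$, return $\widehat U(x,a)=\inf\{y:G_x^*(y)\le a\}$. If a step is undefined, return 0.

**Remark.** This is the quantile PI of Politis and Wu (2023), with a different treatment of sparse regions. One unreliable residual has weight $1/T\gg\alpha$, so Steps 2 and 3 replace their truncation rule. We also center the local variance at $\widehat m(x)$ and leave the residuals uncentered. We study the exact bootstrap distribution and ignore Monte Carlo error.

## 3 Asymptotic properties

A *model* is a triple $M=(m,\sigma,f)$. The initial value is independent of the innovations, has $\mathbb E|X_0|<\infty$, and keeps the same law when models are compared. We assume:

- **A1** $|m(x)|+\sigma(x)\mathbb E|\epsilon_1|\le c_1+c_2|x|$, with $c_2<1$.
- **A2** $m$ and $\sigma$ have Lipschitz constants $L_m,L_\sigma<\infty$, and $\sigma\ge c_3>0$.
- **A3** $f$ is positive and continuously differentiable, has all moments, and satisfies $|f'(e)/f(e)|\le c_4(1+|e|)^{c_5}$.

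A1 is a geometric drift condition for $1+|x|$, and the transition density is positive and continuous. Hence $\sup_t\mathbb E|X_t|<\infty$, and there is a stationary law $\pi$ with finite mean such that

$$\sup_B|\mathbb P(X_t\in B\mid X_0=x)-\pi(B)|\le C(1+|x|)e^{-ct};\tag{2}$$

see Meyn and Tweedie (2009, Theorem 16.0.1). Its density $\pi(z)=\int\sigma(x)^{-1}f((z-m(x))/\sigma(x))\,\pi(dx)$ is bounded away from zero on compact sets.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-A})$ for every $A$. As all moments are finite, we can fix a sequence $\ell$ with $\log T\le\ell=T^{o(1)}$ such that $|\epsilon_1|\le\ell$ w.o.p. A sequence is *negligible* if it is $O(\ell^{-A})$ for every $A$. In particular, every negative power of $T$ is negligible. We further assume:

- **A4** $K:\mathbb R\to[0,1]$ is Lipschitz, zero outside $[-1,1]$ and positive on $[-\frac12,\frac12]$. The sequences $h$ and $1/n$ are negligible, and $\kappa:=\limsup\log(n/h)/\log T<1$.
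- **A5** Either $k$ is fixed, or $k\to\infty$ with $k=T^{o(1)}$, $\sigma$ constant and $L_m<1$.

For example, $h=T^{-1/5}$ and $n=T^{1/10}$ satisfy A4. Smaller powers make $\kappa$ as small as we wish.

**Lemma 3.1.** Under A1–A4 there is a negligible $\nu_0$ such that, w.o.p.,

$$\max_{t\le T}|\epsilon_t|\le\ell\quad\text{and}\quad|\widehat m(x)-m(x)|+|\widehat\sigma(x)-\sigma(x)|\le\nu_0\,\sigma(x)\ \text{ for all }x\in\widehat S .$$

### 3.1 On the optimality of the forward bootstrap

Fix $0<\eta<(1-\kappa)/2$. The set $V$ of *visible states* is the union of the intervals $[jh/2,(j+1)h/2]$, $j\in\mathbb Z$, that have $\pi$-mass at least $nT^{\eta-1}$. The set of paths with a *rare innovation* is

$$E=\{e\in\mathbb R^k:\min_jf(e_j)<T^{\eta-1}\}.$$

Let $\Phi_x(e)$ be the value reached by (1) after $k$ steps from $x$ with innovations $e$. Define $\Phi_x^S$ and $G^S_x$ by using $(m_S,\sigma_S)$ in place of $(m,\sigma)$. We write $\boldsymbol\epsilon$ for a vector of $k$ fresh innovations.

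**Proposition 3.1.** Assume A1–A5. Suppose that for every $s>0$ there is $c>0$ such that, uniformly in $x\in D$ and in compact sets $S\supset V$,

- **(C1)** $G_x^S(y_x(s\alpha))/(s\alpha)\to1$;
- **(C2)** $\mathbb P(\Phi_x^S(\boldsymbol\epsilon)>y_x(s\alpha),\ \boldsymbol\epsilon\in E)=O(\alpha T^{-c})$.

Then Algorithm 1 is calibrated at $\alpha$ on $D$. If the conditions hold for every compact $D$, then also

$$\alpha^{-1}\,\mathbb P\big(X_{T+k}>\widehat U(X_T,\alpha)\mid X_T\big)\overset p\to1 .\tag{3}$$

The probability in (3) averages over the sample. Thus estimation variability contributes only $o(\alpha)$ to the conditional miscoverage. The next theorem shows that a failure of (C1) or (C2) affects every method.

**Theorem 3.1.** Assume A1–A5. Let $D$ be compact, $0<\theta<1-\kappa$ and $N=\lfloor T^\theta\rfloor$. At least one of the following holds.

(a) Algorithm 1 is calibrated at $\alpha$ on $D$.

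(b) There are models $M_T=(m_T,\sigma_T,f_T)$ such that no procedure based on $X_0,\dots,X_N$ is calibrated at $\alpha$ on $D$ both under $M$ and along $(M_T)$. These models have the following properties:

- They satisfy A1–A3 and A5 with the constants, Lipschitz bounds and moments of $M$, each up to $o(1)$.
- $(m_T,\sigma_T)=(m,\sigma)$ outside a set of $\pi$-measure $o(1/N)$.
- $\int|f_T-f|=o(1/N)$, and $|f_T'/f_T-f'/f|\le o(1)(1+|f'/f|)$ uniformly.

**Remark.** The restrictions on $M_T$ give the theorem its force. Without them, (b) would hold whenever $\alpha=o(1/N)$, since an undetectable mass could be placed far out in the tail. For the same reason, calibration below $1/T$ is a statement about a fixed model and cannot be uniform over all innovation laws.

### 3.2 On the critical exponent with homoscedastic errors

To locate the boundary, we now take $\alpha=T^{-\gamma}$ and assume:

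- **A6** $-f'(e)/f(e)\sim\lambda\beta\operatorname{sgn}(e)|e|^{\beta-1}$ as $|e|\to\infty$, for some $\lambda,\beta>0$.

This covers Gaussian and logistic innovations, finite Gaussian mixtures and stretched exponential tails. The algorithm uses neither $\lambda$ nor $\beta$. We may take $\ell=(\log T)^{1+2/\beta}$, so $h=1/n=\exp(-\sqrt{\log T})$ satisfies A4 with $\kappa=0$.

Let $\mathcal N(\Delta)$ be the set of models $(m+g,\sigma,fe^\psi)$ such that $g,\psi\in C^1$, $\psi'(e)=o(|e|^{\beta-1})$ at infinity, and

$$\|(g,\psi)\|:=\sup|g|+\sup|g'|+|\psi(0)|+\sup_e\frac{|\psi'(e)|}{(1+|e|)^{\beta-1}}<\Delta .$$

Here $fe^\psi$ must be a density with mean 0 and variance 1. For small $\Delta$, the space $\mathcal N(\Delta)$ is a Baire space; see Appendix B.

**Definition 3.1.** The *critical exponent* of $M$ is $\gamma_*$ if both of the following hold.

(i) For $0<\gamma<\gamma_*$, Algorithm 1 is calibrated at $\alpha=T^{-\gamma}$ on every compact set, and (3) holds.

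(ii) For $\gamma>\gamma_*$, every procedure $U$ and every sufficiently small $\Delta$, the models under which

$$\log\frac{G_{X_T}(U(X_T,\alpha))}{\alpha}=O_p(1)$$

form a meagre subset of $\mathcal N(\Delta)$.

Part (ii) says that each procedure fails by an unbounded factor on a dense set of fixed models. This includes pertinent PIs, extreme value extrapolations, and procedures that are told $\lambda$ and $\beta$.

Suppose that $m(x)/x\to\rho\in(-1,1)$ as $|x|\to\infty$. Put $r=|\rho|^{\beta/(\beta-1)}$ if $\beta>1$, and $r=0$ otherwise. With $0^0=1$ and $R_0=0$, define

$$R_k=\sum_{i=0}^{k-1}r^i,\qquad Q_k=r(1-r)^{\beta-1}R_{k-1}^{\beta}.$$

**Theorem 3.2.** Assume A1–A6 with $\kappa=0$. Let $\sigma$ be constant and $m(x)/x\to\rho$. For fixed $k$, the critical exponent is

$$\gamma_k=\frac{R_k}{\max(1,Q_k)} .$$

For $k\to\infty$ as in A5, it is $\gamma_\infty=1/\max(r,1-r)$.

When $Q_k<1$, unseen innovations set the limit. When $Q_k>1$, unvisited states do. Since $Q_k=(R_k-1)(1-r^{k-1})^{\beta-1}$ for $k\ge2$, we have $\gamma_k>1$ whenever $k\ge2$ and $r>0$.

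**Remark.** Take $k=\lceil\log^2T\rceil$. By (2), $G_x$ then differs from the stationary tail function by $o(\alpha)$. Algorithm 1 therefore also gives calibrated stationary quantiles for every $\gamma<\gamma_\infty$. The largest possible value of $\gamma_\infty$ is 2.

### 3.3 On the critical exponent with heteroscedastic errors

When volatility grows with the state, successive innovations multiply. The observed series also visits every region that a forecast path is likely to need.

**Theorem 3.3.** Assume A1–A6 with $k$ fixed. Suppose that $\sigma(x)/|x|^\delta\to\tau_\pm\in(0,\infty)$ as $x\to\pm\infty$, for some $\delta\in(0,1]$. Then the critical exponent is

$$\gamma_k=1+\delta+\dots+\delta^{k-1}.$$

In particular, $\gamma_k=k$ for ARCH-type volatility, where $\delta=1$.

The exponent does not depend on $m$, $\beta$ or $\kappa$, so no under-smoothing is needed. For $\delta=1$, the bootstrap attains, in exponent, the limit imposed by the number of its paths.

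**Remark.** Theorem 3.3 also holds for the $k$-period return $X_{T+1}+\dots+X_{T+k}$. The target enters the proof only through (A.3), (A.4) and (B.4) below. The first two hold for the sum by the same arguments, and the extra summands are of lower order in the third.

## 4 Examples

Table 1 evaluates the exponents for Gaussian innovations. The first and last rows are the two models simulated by Politis and Wu (2023).

**Table 1.** Critical exponents. A dash marks a case outside A5.

| Model | $k=1$ | 2 | 3 | 4 | 5 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $m=\log(x^2+1)$, $\sigma=1$ | 1 | 1 | 1 | 1 | 1 | – |
| $m=x/\sqrt2$, $\sigma=1$ | 1 | 1.50 | 1.75 | 1.88 | 1.94 | 2 |
| $m=0.9x$, $\sigma=1$ | 1 | 1.81 | 2.47 | 3.00 | 2.48 | 1.23 |
| $m=\sin x$, $\sigma=\sqrt{0.5+0.25x^2}$ | 1 | 2 | 3 | 4 | 5 | – |

The two simulated models behave similarly at $\alpha=0.05$, but they lie at opposite ends of the possible range. In the third row the exponent falls after $k=4$. From that horizon on, the path to an extreme value leaves the observed range of states before it needs an unobserved innovation.

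## 5 Conclusions

Iterating a fitted one-step model can reduce the sample size needed for a calibrated multi-step PI by a power of $1/\alpha$. The forward bootstrap obtains this gain without a parametric form for the dynamics or the tails, and its exponent cannot be improved. The results are asymptotic and, like those of Politis and Wu (2023), are proved for one lag. They do not cover polynomial innovation tails or growing horizons under heteroscedasticity, and they leave the boundary case $\gamma=\gamma_k$ undecided.

## References

Barone-Adesi, G., Giannopoulos, K. and Vosper, L. (1999). VaR without correlations for portfolios of derivative securities. *Journal of Futures Markets*, 19:583–602.

Chen, R., Yang, L. and Hafner, C. (2004). Nonparametric multistep-ahead prediction in time series analysis. *Journal of the Royal Statistical Society B*, 66:669–686.

Christoffersen, P. (2012). *Elements of Financial Risk Management*, 2nd ed. Academic Press.

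Frisch, U. and Sornette, D. (1997). Extreme deviations and applications. *Journal de Physique I*, 7:1155–1171.

He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates. arXiv:2611.12004.

Huang, Z., Lam, H. and Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. *Journal of Statistical Planning and Inference*, 177:1–27.

Pascual, L., Romo, J. and Ruiz, E. (2006). Bootstrap prediction for returns and volatilities in GARCH models. *Computational Statistics & Data Analysis*, 50:2293–2312.

Politis, D. N. and Wu, K. (2023). Multi-step ahead prediction intervals for non-parametric autoregressions via bootstrap: consistency, debiasing and pertinence. arXiv:2311.00294.

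Rootzén, H. (1986). Extreme value theory for moving average processes. *Annals of Probability*, 14:612–652.

Thombs, L. A. and Schucany, W. R. (1990). Bootstrap prediction intervals for autoregression. *Journal of the American Statistical Association*, 85:486–492.

Wu, K. (2026). Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.

## Appendix A: Proofs of the general results

Throughout, $T$ is sufficiently large, $F$ is the law of $\epsilon_1$, and $J=\lceil\log^2T\rceil$. Constants $c,C>0$ may change between occurrences.

**Proof of Lemma 3.1.** By the choice of $\ell$ and Markov's inequality, $\max_t|\epsilon_t|\le\ell$ and $\max_t|X_t|\le e^J$ w.o.p.

For $i\in\{1,2\}$, let $\xi_t$ be $\epsilon_t^i\mathbf 1\{|\epsilon_t|\le\ell\}$ minus its mean. Then $|\xi_t|\le2\ell^2$, and $K_t(x)\in[0,1]$ depends only on the past. By Hoeffding's lemma and successive conditioning,

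$$\mathbb E\exp\Big\{u\sum_tK_t(x)\xi_t-2u^2\ell^4W(x)\Big\}\le1\qquad(u\in\mathbb R).$$

Taking $u=\pm n^{-1/2}$ gives, except with probability $2e^{-J^2}$,

$$\Big|\sum_tK_t(x)\xi_t\Big|\le2\ell^4n^{-1/2}W(x)+n^{1/2}J^2 .$$

This holds w.o.p. simultaneously on a grid of mesh $T^{-3}$ in $[-e^J-1,e^J+1]$, an interval that contains $\widehat S$. Since $h\ge1/T$, moving to the nearest grid point changes the sum and $W$ by $O(\ell^2/T)$. Hence the kernel-weighted mean of $\xi_t$ is $O(\ell^4n^{-1/2})$ uniformly on $\widehat S$.

The two centering constants differ from 0 and 1 by $O(1/T)$. So the weighted mean and standard deviation of the $\epsilon_t$ differ negligibly from 0 and 1. Finally, $X_t=m(x)+\sigma(x)\epsilon_t+O(h\ell)$ whenever $K_t(x)>0$. This remainder changes a weighted mean or standard deviation by $O(h\ell)$, and $\sigma\ge c_3$. ∎

**Lemma A.1.** Let $\mu=\pi\otimes F$ and $\xi>0$. Consider at most $T^2$ deterministic sets $B\subset\mathbb R^2$ with $\mu(B)\ge T^{\xi-1}$. W.o.p., all of them satisfy

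$$\#\{t\le T:(X_{t-1},\epsilon_t)\in B\}=T\mu(B)\big(1+O(T^{-\xi/3})\big).$$

*Proof.* Discard $t\le J$ and split the other indices into $J$ progressions with difference $J$. Given the past up to time $t-J$, the law of $(X_{t-1},\epsilon_t)$ is within $C(1+|X_{t-J}|)e^{-cJ}$ of $\mu$ in total variation, by (2). Replacing terms one at a time shows that each progression is within $CTe^{-cJ}$ of an i.i.d. sample from $\mu$.

For such a sample, Chernoff's inequality bounds the probability of a relative error above $T^{-\xi/3}$ by $2\exp(-cT^{\xi/3}/J)$. Take a union bound over sets and progressions. The discarded indices contribute a relative error $O(JT^{-\xi})$. ∎

We record three facts. The first two follow from the definitions of $V$ and $\kappa$.

- **(F1)** If $\pi\ge T^{\kappa+2\eta-1}$ on $[z-1,z+1]$, then $z\in V$. In particular, $V$ eventually contains any fixed compact set.
- **(F2)** For $R\ge1$, $\pi([-R,R]\setminus V)\le R\,T^{\kappa+\eta-1+o(1)}$. Since $\pi$ has a finite mean, it follows that $\pi(\mathbb R\setminus V)=O(T^{-c})$.
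- **(F3)** If $0\in S$, then $(m_S,\sigma_S)$ satisfies A1 and A2 with unchanged constants. Any bound $|m(z)|\le C+\bar\rho|z|$ is also inherited by $m_S$.

For (F3), note that $|z|$ is linear on each gap and increases outwards on the unbounded gaps. By (F3) and A5, there is $\Lambda=\ell^{C}$ that bounds all $k$ states of every path started in $D$ and driven by innovations in $[-\ell,\ell]$, for every $S\supset V$.

**Proof of Proposition 3.1.** Fix $s>0$ and put $y=y_x(s\alpha)$. Let $c_0$ be the exponent in (C2) for $2s$; it also works for $s$. Choose an integer $j_0>2\Gamma$ and set $\zeta=\min\{\eta/8,c_0/(4j_0)\}$. All estimates below are uniform in $x\in D$.

*Step 1: resampling probabilities.* Cut $[-\ell,\ell]$ into $\lceil T^\zeta\rceil$ equal *cells*. A *box* is a product of $k$ cells. Call a cell $I$ *heavy* if $F(I)\ge T^{\eta/2-1}$, and *light* otherwise. By A3, $f$ varies by a factor $1+o(1)$ on each cell. A cell containing a point with $f\ge T^{\eta-1}$ is therefore heavy, so every box with a light cell lies in $E$.

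Apply Lemma A.1 with $\xi=\eta/3$ to the sets $I'\times\mathbb R$, where $I'$ runs over the intervals that form $V$. W.o.p. each $I'$ contains at least $nT^\eta/2$ of the $X_{t-1}$. Hence $V\subset\widehat S$.

Let $p^*(I)$ be the fraction of retained indices whose *true* innovation lies in $I$. The number of these indices lies between the counts for $V\times I$ and $\mathbb R\times I$. The total number retained lies between the count for $V\times\mathbb R$ and $T$. By Lemma A.1 and (F2), w.o.p.,

$$p^*(I)=F(I)\big(1+O(T^{-c})\big)\quad\text{for all heavy }I.\tag{A.1}$$

As $k=T^{o(1)}$, a box of heavy cells has bootstrap probability $1+o(1)$ times its true probability. Also, by Markov's inequality and a union bound, with probability $1-O(T^{-\zeta})$,

$$p^*(I)\le2T^{2\zeta}F(I)\quad\text{for all cells }I.\tag{A.2}$$

*Step 2: comparison of paths.* Work on the event of Lemma 3.1 and write $S=\widehat S\supset V$. The extension takes convex combinations, so $|\widehat m-m_S|+|\widehat\sigma-\sigma_S|\le\nu_0\sigma_S$ on all of $\mathbb R$. Each retained residual satisfies $|\hat\epsilon_t-\epsilon_t|\le C\nu_0\ell$.

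Suppose that the bootstrap draws the indices $t_1,\dots,t_k$. Let $e$ be any point in the box of $(\epsilon_{t_1},\dots,\epsilon_{t_k})$. Let $d_j$ be the distance between $X_j^*$ and the $j$-th state of the $(m_S,\sigma_S)$ path driven by $e$. Then $d_0=0$ and

$$d_j\le(L_m+2L_\sigma\ell)\,d_{j-1}+C\Lambda\ell(\nu_0+T^{-\zeta}).$$

In both cases of A5, this gives a deterministic negligible $\nu$ with

$$|X_k^*-\Phi_x^S(e)|\le\nu .\tag{A.3}$$

*Step 3: moving the threshold.* By A3, $f(e+d)/f(e)\to1$ uniformly in $|e|\le\ell$ and $|d|\le\nu/c_3$. Condition on the first $k-1$ innovations and translate the last one. This gives, uniformly in $z$ and $S$,

$$G_x^S(z-\nu)\le(1+o(1))G_x^S(z)+\mathbb P(|\epsilon_1|>\ell).\tag{A.4}$$

With (C1), we obtain $G_x^S(y\pm\nu)\sim s\alpha$. Applying (C1) to $2s$ then shows that $y-\nu>y_x(2s\alpha)$. Since the conditions are uniform in $S$, they apply to the realized set $\widehat S$.

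*Step 4: the bootstrap tail.* By (C2), the set

$$\{e\in[-\ell,\ell]^k\setminus E:\ \Phi_x^S(e)>y+\nu\}$$

has probability $(1-o(1))s\alpha$. Every box that meets it has only heavy cells. By (A.3), every draw in such a box has $X_k^*>y$. Hence $G_x^*(y)\ge(1-o(1))s\alpha$ w.o.p. This bound does not use (A.2).

Conversely, a box containing a draw with $X_k^*>y$ lies in $\{\Phi_x^S>y-\nu\}$. On the event (A.2), these boxes contribute as follows.

- Boxes without light cells contribute at most $(1+o(1))s\alpha$.
- Boxes with between 1 and $j_0$ light cells lie in $E$. By (C2) for $2s$, they contribute $O(T^{2\zeta j_0}\alpha T^{-c_0})=o(\alpha)$.
- A single draw is light with probability at most $4T^{3\zeta+\eta/2-1}\le T^{-1/2}/k$. Boxes with more than $j_0$ light cells thus contribute at most $T^{-j_0/2}=o(\alpha)$.

Therefore $G_x^*(y_x(s\alpha))/(s\alpha)\to1$ in probability, uniformly on $D$, for every $s$.

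*Step 5: inversion.* Apply Step 4 to $s(1\pm\vartheta)$ for a small $\vartheta>0$. With probability tending to one, $\widehat U(x,s\alpha)$ lies between $y_x(s(1+\vartheta)\alpha)$ and $y_x(s(1-\vartheta)\alpha)$ for all $x\in D$. This proves calibration.

The first of these two bounds holds w.o.p. Put $Z=G_{X_T}(\widehat U(X_T,\alpha))/\alpha$, so that $Z\le T^\Gamma$. It follows that $\mathbb E[|Z-1|\mathbf 1\{X_T\in D\}]\to0$. The left side of (3) equals $\mathbb E[Z\mid X_T]$, and $(X_T)$ is tight. This proves (3). ∎

The next lemma inflates $f$ where it is small.

**Lemma A.2.** Let $f$ satisfy A3, let $0<a_1<a_2$, and let $0\le A_T=o(\log T)$. There are densities $f_T=fe^{\psi_T}$ with mean 0 and variance 1 such that:

1. $f_T=e^{A_T}f$ on $\{f\le T^{-a_2}\}$, and $f_T\ge(1-T^{-a_1/2})f$ everywhere;
2. $\int(1+|e|)^q|f_T-f|\le T^{-a_1+o(1)}$ for every $q$;
3. $\psi_T(0)\to0$ and $|\psi_T'|\le o(1)(|f'/f|+\mathbf 1_{[-1,1]})$ uniformly.

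*Proof.* Take a smooth non-decreasing $\chi$ that is 0 on $(-\infty,a_1]$ and 1 on $[a_2,\infty)$. Put $\phi_T=A_T\chi(-\log f/\log T)$. It vanishes on $[-1,1]$, and $|\phi_T'|\le o(1)|f'/f|$. Splitting the integral at $|e|=\ell$ gives

$$\int(1+|e|)^q(e^{\phi_T}-1)f\le T^{-a_1+o(1)}.$$

The monomials of degree at most 2 are linearly independent on $(-1,1)$. So there are smooth $\omega_0,\omega_1,\omega_2$ supported there with $\int z^j\omega_i(z)f(z)\,dz=\mathbf 1\{i=j\}$ for $0\le i,j\le2$. Set

$$f_T=f\cdot\Big(e^{\phi_T}-\sum_{i=0}^2\omega_i\int z^i(e^{\phi_T(z)}-1)f(z)\,dz\Big).$$

This preserves the moments of order 0, 1 and 2. The three coefficients are at most $T^{-a_1+o(1)}$ in absolute value, which gives all the claims. ∎

By part 1, changing $f$ to $f_T$ multiplies the probability of any subset of $\{\min_{j\le k}f(\epsilon_j)\le T^{-a_2}\}$ by at least $(1-o(1))e^{A_T}$.

**Proof of Theorem 3.1.** Choose $\eta$ with $\theta+\kappa+2\eta<1$. If (C1) and (C2) hold for every $s$, Proposition 3.1 gives (a). Suppose that one of them fails for some $s$.

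*Step 1: a model with a different tail.* Along a subsequence, we find $x_T\in D$, $S=S_T\supset V$ and $f_T$ with the following property. Under $(m_S,\sigma_S,f_T)$, the probability of exceeding $y_T=y_{x_T}(s\alpha)$ from $x_T$, divided by $s\alpha$, stays away from 1.

If (C1) fails, take $f_T=f$. If (C2) fails, its probability is at least $\alpha T^{-\zeta_T}$ along a subsequence, for suitable $x_T,S_T$ and $\zeta_T\downarrow0$. Apply Lemma A.2 with

$$a_1=1-2\eta,\qquad a_2=1-\eta,\qquad A_T=\zeta_T\log T+\sqrt{\log T}.$$

The ratio then tends to infinity, and $\int|f_T-f|=o(1/N)$.

*Step 2: restoring the dynamics far out.* Let $\chi_T(z)=\min\{1,\log^+(|z|/\Lambda)/\log\Lambda\}$ and set

$$(m_T,\sigma_T)=(1-\chi_T)(m_S,\sigma_S)+\chi_T\,(m,\sigma).$$

Paths driven by innovations in $[-\ell,\ell]$ are unaffected, so the tail probability in Step 1 changes by $o(\alpha)$.

Since $0\in S$, we have $|m-m_S|(z)\le2L_m|z|$. The Lipschitz constant of $m_T$ is therefore at most $L_m(1+2/\log\Lambda)$, and likewise for $\sigma_T$. The other assumptions follow from (F3), convexity and Lemma A.2. Off the subsequence, put $M_T=M$.

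*Step 3: indistinguishability.* The dynamics differ only on $B_T=[-\Lambda^2,\Lambda^2]\setminus V$, and $\pi(B_T)=o(1/N)$ by (F2). By (2), for any fixed $t_0$, the original chain visits $B_T$ by time $N$ with probability at most

$$\sum_{t\le t_0}\mathbb P(X_t\notin V)+N\pi(B_T)+Ce^{-ct_0}.$$

Let $T\to\infty$ and then $t_0\to\infty$. By (F1), the visiting probability tends to zero. Coupling the innovations now shows that the two laws of $(X_0,\dots,X_N)$ are at total variation distance $o(1)$.

Pass to a further subsequence on which the tail ratio under $M_T$ is at least $1+2\vartheta$, or at most $1-2\vartheta$, for some $\vartheta>0$. In the first case, a procedure calibrated under $M$ has $U(x_T,(1+\vartheta)s\alpha)<y_T$ with probability tending to one. The same is then true under $M_T$, where the miscoverage is consequently at least $(1+2\vartheta)s\alpha$. In the second case, use the level $(1-\vartheta)s\alpha$ and reverse the inequalities. This proves (b). ∎

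## Appendix B: Proofs of the critical exponents

Put $b=(\log T/\lambda)^{1/\beta}$. Integrating A6 gives

$$f(bu)=T^{-|u|^\beta+o(1)}\quad\text{uniformly for bounded }u.\tag{B.1}$$

For $0<q<1$, the expectation $H=\mathbb E\exp(q\lambda|\epsilon_1|^\beta)$ is finite. Jensen's inequality gives $\mathbb E\exp(wq\lambda|\epsilon_1|^\beta)\le H^w$ for $w\in[0,1]$. Thus, for weights $w_i\in[0,1]$ with bounded sum,

$$\mathbb P\Big(\sum_iw_i|\epsilon_i/b|^\beta>z\Big)=O(T^{-qz})\quad\text{for every }q<1.\tag{B.2}$$

On $\mathcal N(\Delta)$ we have $|\psi(e)|\le C\Delta(1+|e|)^\beta$. For small $\Delta$, dominated convergence shows that $\mathbb E|\epsilon_1|$ changes little. Every member therefore satisfies the hypotheses of the relevant theorem, with the same $\lambda$, $\beta$ and $\rho$ or $\delta$. It also shows that the three moment constraints are closed in the closed ball of radius $\Delta$. Hence $\mathcal N(\Delta)$ is open in a complete metric space, and is a Baire space.

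**Lemma B.1.** Suppose that for every $M'\in\mathcal N(\Delta)$ and every integer $A\ge2$ there are models $M_T\to M'$ in $\mathcal N(\Delta)$ such that:

- the laws of $(X_0,\dots,X_T)$ under $M_T$ and $M'$ are at total variation distance $o(1)$;
- $\inf_{|x|\le A}G_x^{M_T}\big(y_x^{M'}(\alpha/A)\big)/\alpha\to\infty$.

Then part (ii) of Definition 3.1 holds for this $\gamma$.

*Proof.* Fix a procedure and write $U=U(X_T,\alpha)$. Let $\mathcal C_A$ be the set of models with

$$\mathbb P\big(|X_T|\le A,\ \alpha/A\le G_{X_T}(U)\le A\alpha\big)\ge3/4\quad\text{for all }T\ge A.$$

Every model with a tight log-ratio lies in some $\mathcal C_A$.

For fixed $T$, convergence of models implies pointwise convergence of the path densities. By Scheffé's lemma, the data laws converge in total variation and $G_x(y)$ converges pointwise. The reverse Fatou lemma then shows that $\mathcal C_A$ is closed.

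Let $M'\in\mathcal C_A$. On the displayed event for $M'$, we have $U\le y^{M'}_{X_T}(\alpha/A)$, and hence $G^{M_T}_{X_T}(U)>A\alpha$. This event has $M_T$-probability at least $3/4-o(1)$, so $M_T\notin\mathcal C_A$ for large $T$. Thus $\mathcal C_A$ has empty interior. ∎

**Lemma B.2.** The models required in Lemma B.1 exist if, for some $a_2>1$,

$$\inf_{|x|\le A}\mathbb P\big(f(\epsilon_k)\le T^{-a_2}\ \big|\ \Phi_x(\boldsymbol\epsilon)>y_x(\alpha/A)\big)\ge1/2$$

for all large $T$, where all quantities refer to $M'$.

*Proof.* Apply Lemma A.2 with $1<a_1<a_2$ and $A_T=\sqrt{\log T}$. Parts 1 and 3, together with A6, show that $\psi_T'$ has compact support and $\|(0,\psi_T)\|\to0$. Part 2 bounds the distance between the data laws by $T^{1-a_1+o(1)}$. The new tail probability is at least $(1-o(1))e^{A_T}\alpha/(2A)$. ∎

**Proof of Theorem 3.2.** We index the innovations by lag and put $v_i=\epsilon_{k-i}/b$ for $0\le i<k$. If $k\to\infty$, we set $v_i=0$ for $i\ge k$. In that case the deterministic quantities below are read with $k=\infty$, so that $R_\infty=1/(1-r)$ and $Q_\infty=r/(1-r)$. Define

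$$u_i=(\gamma r^i/R_k)^{1/\beta}\quad(i<k),\qquad z_j=\sum_{j\le i<k}|\rho|^{i-j}u_i,\qquad I(z)=(1-r)^{\beta-1}|z|^\beta .$$

Among non-negative sequences with $\sum_{i<k}u_i^\beta\le\gamma$, this $u$ is the unique maximizer of $\sum_{i<k}|\rho|^iu_i$. For $\beta>1$, this is the equality case of Hölder's inequality. For $\beta\le1$, it follows from $\sum u_i\le\gamma^{1/\beta}$ and $|\rho|<1$. The maximum is $z_0=u_0+|\rho|z_1$.

Since $|\rho|r^{1/\beta}=r$, we have $z_j=u_jR_{k-j}$ for $j<k$. The $z_j$ are thus non-increasing, and

$$u_0^\beta=\gamma/R_k,\qquad I(z_1)=\gamma Q_k/R_k .$$

So $\gamma<\gamma_k$ means that both of these numbers are below 1, and $\gamma>\gamma_k$ means that at least one exceeds 1.

*Step 1: two lower bounds.* We claim that, uniformly for $x\in D$ and bounded $z$,

$$y_x(s\alpha)\ge\sigma b\,(z_0-o(1)),\qquad\pi(\sigma bz)\ge T^{-I(z)-o(1)} .$$

Fix an integer $q$. Starting from a bounded state, $q$ steps with bounded normalized innovations $v_{q-1},\dots,v_0$ lead to $\sigma b(\sum_{i<q}\rho^iv_i+o(1))$.

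For the first claim, take $q=k$ if $k$ is fixed, and $q$ large otherwise. The state at time $k-q$ is in a fixed compact set with probability at least $1/2$. Restrict the last $q$ innovations to a small box around $v_i=(1-\vartheta)\operatorname{sgn}(\rho)^iu_i$. By (B.1), this event has probability at least $T^{-\gamma+c}>s\alpha$. On it, the final state divided by $\sigma b$ is as close to $z_0$ as we wish, provided that $\vartheta$ and the box are small and $q$ is chosen as above.

For the second claim, start the stationary chain in $[-1,1]$ and consider $v_i=z\operatorname{sgn}(\rho)^ir^{i/\beta}/R_q$. These satisfy $\sum_{i<q}\rho^iv_i=z$ and $\sum_{i<q}|v_i|^\beta=|z|^\beta R_q^{1-\beta}$. Restrict the first $q-1$ normalized innovations to a small box around these values. The last one needed to reach $\sigma bz$ is then close to $v_0$. Apply (B.1) to the box and to the last transition density. Shrinking the box and letting $q\to\infty$ proves the claim.

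*Step 2: the typical path to an exceedance.* Let $\bar\rho\in(|\rho|,1)$. By (F3), the states of the true path and of every $S$-path satisfy

$$|x_{k-j}|\le C_{\bar\rho}+\sigma b\sum_{i\ge j}\bar\rho^{\,i-j}|v_i| .\tag{B.3}$$

For $\vartheta>0$, let $\mathcal T=\{\sup_i||v_i|-u_i|\le\vartheta\}$. We claim that, for some $c>0$,

$$\mathbb P\big(\Phi_x^S(\boldsymbol\epsilon)>y_x(s\alpha),\ \mathcal T\text{ fails}\big)=O(T^{-\gamma-c/2})$$

uniformly in $x\in D$ and $S\ni0$, and that the same holds for $\Phi_x$.

Take a small $c$ and $\bar\rho=|\rho|+c$. By (B.2), outside an event of probability $O(kT^{-\gamma-c})$,

$$|v_j|^\beta+\sum_{i\ne j}(1-c)^i|v_i|^\beta\le\gamma+2c\quad\text{for all }j.$$

By Step 1 and (B.3), an exceedance implies $\sum_i\bar\rho^{\,i}|v_i|\ge z_0-c$. It suffices to show that these inequalities imply $\mathcal T$ when $c$ is small.

Suppose not, and take counterexamples with $c\to0$. They are uniformly bounded, so along a subsequence $|v_i|\to\bar v_i$ for each $i$. Fatou's lemma gives $\sum\bar v_i^\beta\le\gamma$, and dominated convergence gives $\sum|\rho|^i\bar v_i\ge z_0$. Thus $\bar v=u$, which is a contradiction for fixed $k$. For $k=\infty$, the displayed inequality also gives $\limsup\sup_{j\ge q}|v_j|^\beta\le\sum_{i\ge q}u_i^\beta$ for every $q$. The convergence is then uniform in $i$, again a contradiction. The claim follows.

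On $\mathcal T$, (B.3) yields $|x_{k-j}|\le\sigma b(z_j+\vartheta')$ for all $1\le j\le k$. Here $\vartheta'$ is arbitrarily small when $\vartheta$ and $\bar\rho-|\rho|$ are small.

*Step 3: calibration.* Let $\gamma<\gamma_k$. Choose $\eta,\vartheta,\vartheta'$ so that $(u_0+\vartheta)^\beta<1-2\eta$ and $I(z_1+2\vartheta')<1-3\eta$.

On $\mathcal T$, we have $\boldsymbol\epsilon\notin E$ by (B.1). By Step 1 and (F1), the states $x_0,\dots,x_{k-1}$ lie in $V$, so $\Phi_x^S=\Phi_x$ there. Step 2 now gives (C1) and (C2), and Proposition 3.1 gives part (i).

*Step 4: impossibility.* Let $\gamma>\gamma_k$. Apply Steps 1 and 2 to an arbitrary $M'\in\mathcal N(\Delta)$, with $s=1/A$ and $D=[-A,A]$. If $u_0^\beta>1$, then (B.1) and Step 2 verify the condition of Lemma B.2.

Otherwise $I(z_1)>1$. Then $r>0$, $\beta>1$, $k\ge2$ and $z_2<z_1$. Choose $z_2<z'<z''<z_1$ with $I(z')>1$. Take a smooth $\chi$ that is 0 on $[0,z']$ and 1 on $[z'',\infty)$. Define $M_T$ by adding

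$$g_T(z)=d_T\,\chi\big(|z|/(\sigma b)\big),\qquad d_T=b^{-(\beta-1)/2},$$

to the regression function. Clearly $\|(g_T,0)\|\to0$.

We first check that the data cannot detect this change. Hölder's inequality gives, for $w<1$ close to 1,

$$\Big(\sum_i\bar\rho^{\,i}|v_i|\Big)^\beta\le\Big(1-(\bar\rho\, w^{-1/\beta})^{\beta/(\beta-1)}\Big)^{1-\beta}\sum_iw^i|v_i|^\beta .$$

The constant tends to $(1-r)^{1-\beta}$ as $\bar\rho\downarrow|\rho|$ and $w\uparrow1$. The observed series satisfies $|X_t|\le C+|X_0|+\sigma\sum_{i<t}\bar\rho^{\,i}|\epsilon_{t-i}|$. Since $I(z')>1$, (B.2) and a union bound give $\mathbb P(\max_{t\le T}|X_t|>\sigma bz')\to0$. The two series coincide outside this event.

Next consider the event $\mathcal T\cap\{\Phi_x>y_x(\alpha/A)\}$, which has probability at least $\alpha/(2A)$. On it,

$$\frac{\rho\,x_{k-1}}{\sigma b}+v_0\ge|\rho|z_1+u_0-o(1),\qquad\frac{|x_{k-1}|}{\sigma b}\le z_1+\vartheta',\qquad|v_0|\le u_0+\vartheta .$$

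For small $\vartheta,\vartheta'$, these imply $|x_{k-1}|\ge\sigma bz''$ and $\epsilon_k\ge bu_0/2$. All earlier states are below $\sigma bz'$ in absolute value. The perturbed path is therefore unchanged up to time $k-1$ and ends exactly $d_T$ higher.

Translating $\epsilon_k$ by $-d_T/\sigma$ maps this event into the exceedance event under $M_T$. By A6, the translation multiplies the density by at least $\exp(c\,d_Tb^{\beta-1})$, which tends to infinity. Lemma B.1 gives part (ii). ∎

**Proof of Theorem 3.3.** Here $\gamma_j=1+\delta+\dots+\delta^{j-1}$ and $\gamma_0=0$, so that $\gamma_j=1+\delta\gamma_{j-1}>\gamma_{j-1}$.

*Step 1: scaling.* Let $x_j$ be the path from $x$ driven by $bu_1,\dots,bu_k$. We have $m(z)=O(1+|z|)$. Also, $\sigma(Rz)/R^\delta\to\tau_{\operatorname{sgn}z}|z|^\delta$ locally uniformly as $R\to\infty$. By induction, $x_j/b^{\gamma_j}\to\varphi_j$ locally uniformly in $(x,u)$, where

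$$\varphi_1=\sigma(x)u_1,\qquad\varphi_j=\tau_{\operatorname{sgn}\varphi_{j-1}}|\varphi_{j-1}|^\delta u_j .$$

With $b_x=\sigma(x)^{\delta^{k-1}}b^{\gamma_k}$, we obtain

$$\Phi_x(bu)/b_x\to\varphi(u):=C(u)\,u_k\prod_{j<k}|u_j|^{\delta^{k-j}}\quad\text{locally uniformly}.\tag{B.4}$$

Here $C(u)>0$ depends only on the signs of the coordinates, and $\varphi$ is continuous.

Let $\varphi_*>0$ be the maximum of $\varphi$ on $\{\sum|u_j|^\beta\le\gamma\}$. The weighted arithmetic–geometric mean inequality, applied in each orthant, shows that every maximizer satisfies

$$|u_j|^\beta=\gamma\,\delta^{k-j}/\gamma_k,\qquad j=1,\dots,k.\tag{B.5}$$

*Step 2: the typical path to an exceedance.* Let $\mathcal O$ be an open neighborhood of the set of maximizers. By compactness, for some $c>0$,

$$\Big\{u:\sum|u_j|^\beta\le\gamma+2c,\ \varphi(u)\ge\varphi_*-3c\Big\}\subset\mathcal O .$$

There is a small closed ball on which $\sum|u_j|^\beta<\gamma$ and $\varphi>\varphi_*-c$. By (B.1), $\boldsymbol\epsilon/b$ lies in this ball with probability greater than $s\alpha$. Hence $y_x(s\alpha)\ge(\varphi_*-2c)b_x$.

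An exceedance with $\boldsymbol\epsilon/b\notin\mathcal O$ therefore requires $\sum|\epsilon_j/b|^\beta>\gamma+2c$. By (B.2), uniformly in $x\in D$,

$$\mathbb P\big(\Phi_x(\boldsymbol\epsilon)>y_x(s\alpha),\ \boldsymbol\epsilon/b\notin\mathcal O\big)=O(T^{-\gamma-c}).\tag{B.6}$$

*Step 3: all relevant states are visible.* We claim that, for every $C$,

$$\inf_{|z|\le Cb^{\gamma_{k-1}}}\pi(z)\ge T^{-o(1)} .$$

This is clear for $k=1$. For $k\ge2$, start the stationary chain in $[-1,1]$ and require its next $k-1$ innovations to lie in $[\vartheta b,2\vartheta b]$. This has probability at least $T^{-k(2\vartheta)^\beta}$. By Step 1, the resulting state has exact order $b^{\gamma_{k-1}}$.

The innovation needed to move from there to $z$ is $O(b^{(1-\delta)\gamma_{k-1}})=O(b^{1-\delta^{k-1}})=o(b)$. By (B.1), the transition density is $T^{-o(1)}$. Letting $\vartheta\downarrow0$ proves the claim.

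Outside an event of probability $O(T^{-\gamma-1})$, all $k$ future innovations are $O(b)$. The states $x_0,\dots,x_{k-1}$ are then $O(b^{\gamma_{k-1}})$, and they lie in $V$ by (F1). Thus $\Phi_x^S=\Phi_x$ outside this event, for every $S\supset V$. This gives (C1).

*Step 4: conclusion.* If $\gamma<\gamma_k$, choose $\eta<(1-\kappa)/2$ with $\gamma/\gamma_k<1-2\eta$. By (B.5), we may take $\mathcal O=\{\max_j|u_j|^\beta<1-2\eta\}$. By (B.1), $b\mathcal O$ does not meet $E$. So (B.6) and Step 3 give (C2), and Proposition 3.1 gives part (i).

If $\gamma>\gamma_k$, apply Steps 1 and 2 to an arbitrary $M'\in\mathcal N(\Delta)$. Choose $1<a_2<a_3<\gamma/\gamma_k$. By (B.5), there is a bounded neighborhood $\mathcal O$ of the maximizers on which $|u_k|^\beta>a_3$. On it, $f(bu_k)\le T^{-a_2}$. So (B.6) verifies the condition of Lemma B.2, and Lemma B.1 gives part (ii). ∎
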